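\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cI}{\mathcal I}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\cS}{\mathcal S}
\newcommand{\eps}{\varepsilon}

\title{\bf A Sharp Threshold for Spurious Minima of Thresholding Estimators in High-Dimensional Vector Autoregressions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much a thresholding rule must shrink the coefficients it keeps for all stationary points of the associated penalized regression to be consistent. The setting is a sparse Gaussian vector autoregression with many more series than observations. When the irrelevant series are white noise, the answer is one explicit curve, $\psi_*(z)=\sup_{\theta\ge0}e^{-\theta}(1-z\theta/\sinh\theta)$. If the derivative of the normalized penalty stays above this curve with a margin, all stationary points in any fixed Euclidean ball are consistent, and they attain the usual sparse rate once the cutoff exceeds the universal threshold. No ball is needed if the shrinkage is at least that of a logarithmic penalty. If the derivative falls below the curve at even one point, there are exponentially many inconsistent local minima of bounded norm, each enclosed by a barrier of constant height. The critical penalty grows like $\frac18\log\log z$, and this order is critical for every well-conditioned Gaussian VAR(1). Broken Adaptive Ridge lies on the favorable side. SCAD, MCP and hard thresholding do not, however large their tuning constant.
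\end{abstract}

\section{Introduction}

The Lasso (Tibshirani, 1996) shrinks every coefficient it selects by the same amount. SCAD (Fan and Li, 2001), MCP (Zhang, 2010) and hard thresholding remove this bias from large coefficients and give up convexity in return. The algorithms that compute them stop at a stationary point which depends on where they start. This raises a basic question: how much of the bias can be removed before some stationary points become bad estimators?

Recent work on Broken Adaptive Ridge (BAR) suggests that almost all of it can. BAR was introduced by Dai et al.\ (2018), and its coordinatewise form is due to Kawaguchi et al.\ (2021). It is a discontinuous rule whose bias decays like the reciprocal of the coefficient. Cubadda, Margaritella and Prifti (2026), henceforth CMP, study it in high-dimensional vector autoregressions (VARs). They observe that this small bias caps the number of variables selected by any fixed point. With a sample eigenvalue condition and a sufficiently large tuning constant, they obtain error bounds that use only the fixed-point equations. Their argument leaves open whether the remaining bias is needed, and how much of it is.

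The general theory of nonconvex regularization does not settle this. Zhang and Zhang (2012) treat global minimizers and local minimizers known to be sparse. Wang et al.\ (2014) and Fan et al.\ (2014) analyze the solutions reached by particular algorithms. Closest to us, Loh and Wainwright (2015) bound the error of all stationary points inside an $\ell_1$ ball, provided the concavity of the penalty is dominated by a restricted curvature constant. These are sufficient conditions. On the negative side, Zhang et al.\ (2017) construct an ill-conditioned design on which separable penalties have poor local minima. Gamarnik and Zadik (2022) find barriers in cardinality-constrained binary regression at sample sizes too small for the Lasso. McRae and Zhang (2026) give sharp landscape guarantees for a different problem, the factored matrix Lasso.

This paper locates the boundary. With $K$ series and $T$ observations, measure coefficients and their shrinkage in units of $\{2\log(K/T)/T\}^{1/2}$. When the irrelevant series are white noise, a retained coefficient of size $z$ must be shrunk by
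\begin{equation}\label{eq:curve}
\psi_*(z):=\sup_{\theta\ge0}\,e^{-\theta}\Big(1-\frac{z\theta}{\sinh\theta}\Big),
\qquad \psi_*(z)\sim\frac1{8z\log z}\quad(z\to\infty).
\end{equation}
Above this curve, stationary points are uniformly consistent (Theorem \ref{thm:above}). Below it, exponentially many spurious local minima appear, even if the true equation has a single regressor (Theorem \ref{thm:below}). The same curve governs all thresholding rules with bounded shrinkage, continuous or not. Its order $1/(z\log z)$ remains critical under general serial and cross-sectional correlation (Theorem \ref{thm:general}).

The positive result rests on a deterministic inequality which bounds the size of a stationary point by the large-deviation cost of a $3\times3$ Gram matrix. The negative result builds local minima from the equality cases of that inequality. Several tools are borrowed. The preliminary support bound adapts that of CMP, and Wishart large deviations are used as in the study of restricted isometry (Blanchard et al., 2011). The construction combines planting (Achlioptas and Coja-Oghlan, 2008), a truncated second moment of the kind used for sparse regression codes (Venkataramanan and Tatikonda, 2017), and the concentration device of Frieze (1990).

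Some notation is needed. For $x\in\R^T$ let $\|x\|_T:=\|x\|_2/\sqrt T$. Index sets in subscripts select entries or columns. Put $I(x):=x-1-\log x$. For a $3\times3$ Gram matrix let $\cI(G):=\operatorname{tr}G-3-\log\det G\in[0,\infty]$. We abbreviate ``with probability approaching one'' to wpa1. Constants do not depend on $T$, and $C,c$ may change from line to line.

\section{Modeling Set up}

Let $y_t=Ay_{t-1}+u_t$ be a stationary $K$-dimensional VAR(1), observed for $t=0,\ldots,T$. Stacking its first equation over time gives
\[
y=X\beta+u,\qquad y,u\in\R^T,\quad X\in\R^{T\times K},
\]
where row $t$ of $X$ is $y_{t-1}'$ and $\beta'$ is the first row of $A$. Let $\Sigma_x:=\E(y_ty_t')$.

\begin{assumption}[Data generating process]\label{a:dgp}
The $u_t$ are iid $N(0,\Sigma_u)$ with $\operatorname{Var}(u_{1,t})=1$. For a constant $C_0>1$, the eigenvalues of $\Sigma_u$ lie in $[1/C_0,C_0]$ and $\|A\|_{\rm op}\le1-1/C_0$.
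\end{assumption}

\begin{assumption}[Dimension and sparsity]\label{a:sparse}
$K\ge T^\nu$ for some $\nu>1$. A set $S$ of size $s$ contains the index $1$ and the support of $\beta$, and $s\log K=o(T)$.
\end{assumption}

The other rows of $A$ need not be sparse. Assumption \ref{a:dgp} gives $\|\beta\|_2\le1$ and bounds the spectral density from both sides. Hence the covariance matrix of the whole array $(y_0,\ldots,y_T)$ has its eigenvalues in
\begin{equation}\label{eq:spec}
[\kappa_0,\kappa_1]:=[1/(4C_0),\,C_0^3];
\end{equation}
see Basu and Michailidis (2015, Proposition 2.3). Our unit of measurement is
\[
\omega:=\sqrt{2\ell/T},\qquad \ell:=\log(K/T)\asymp\log K .
\]
Exact constants are obtained in the following benchmark, where the dynamics within $S$ are not restricted further.

\begin{assumption}[White-noise candidates]\label{a:white}
The variables $y_{j,t}$, $j\notin S$, $t\in\mathbb Z$, are iid $N(0,1)$ and independent of the series in $S$.
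\end{assumption}

The criterion under study is
\[
Q(b):=\tfrac12\|y-Xb\|_T^2+\omega^2\sum_{j=1}^K\phi(b_j/\omega).
\]

\begin{assumption}[Penalty]\label{a:pen}
The function $\phi$ is fixed, even, $L$-Lipschitz and nondecreasing on $[0,\infty)$, with $\phi(0)=0$. The function $\phi(z)+z^2/2$ is convex, and $a:=\phi'(0+)>0$.
\end{assumption}

Write $\partial\phi(z):=[\phi'_-(z),\phi'_+(z)]$. A vector $b$ is \emph{stationary} if its score $v:=T^{-1}X'(y-Xb)$ satisfies $v_j/\omega\in\partial\phi(b_j/\omega)$ for all $j$. Local minimizers are stationary. Let $\cS_R$ be the set of stationary points with $\|b\|_2\le R$. Convexity gives
\begin{equation}\label{eq:basic}
\phi(z)\ge a|z|-z^2/2\ \ (z\in\R),\qquad z+\psi\ge a\ \ (z>0,\ \psi\in\partial\phi(z)).
\end{equation}

\begin{remark}[Thresholding rules]\label{r:rules}
Let $\Theta$ be odd, nondecreasing and zero near the origin, with $0\le x-\Theta(x)\le L$ for $x\ge0$. Then $\phi(z)=\int_0^{|z|}\{\Theta^{-1}(t)-t\}dt$, with the generalized inverse, satisfies Assumption \ref{a:pen} (Antoniadis, 2007; She, 2009). The cutoff of the rule is $a$, and $\phi'(z)$ is the shrinkage it applies to an output of size $z$. Every solution of $b_j/\omega=\Theta\{(b_j+v_j)/\omega\}$, $j\le K$, is stationary. Hard thresholding has $\phi'(z)=(a-z)_+$. BAR with penalty parameter $\lambda=a^2\omega^2/4$ has
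\begin{equation}\label{eq:bar}
\phi'(z)=a-z\quad(0<z\le a/2),\qquad \phi'(z)=a^2/(4z)\quad(z\ge a/2).
\end{equation}
Sample standardization and ties are treated in Appendix \ref{app:details}.
\end{remark}

\section{High-Dimensional Theory \& the Critical Curve}

\subsection{The Critical Curve}

Let $\alpha(\theta):=\theta/\sinh\theta$, with $\alpha(0)=1$. For $z,\psi\ge0$ define
\[
h(z,\psi):=\inf_{\theta\ge0}\{\alpha(\theta)z+e^\theta\psi\},\qquad
H=H(\phi):=\inf\{h(z,\psi):z>0,\ \psi\in\partial\phi(z)\}.
\]
The choice $\theta=0$ returns the cutoff $a$, which is what a single irrelevant variable must exceed to be selected. Positive values of $\theta$ correspond to large groups of irrelevant variables that nearly cancel in the sample and so keep each other selected. The index $H$ is the cutoff faced by the most favorable group. The transition will occur at $H=1$.

\begin{lemma}[Properties of the curve]\label{l:curve}
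(i) The function $h$ is continuous, nondecreasing in each argument and homogeneous of degree one, and $H\le a$. For $c>0$, $H\ge c$ if and only if $\phi'_-(z)\ge c\,\psi_*(z/c)$ for all $z>0$.

(ii) The function $\psi_*$ is positive, nonincreasing and $1$-Lipschitz, with $\psi_*(0)=1$. For $z>1$ it is at most $1/(8z\log z)$, and the ratio tends to one as $z\to\infty$.
\end{lemma}

The next lemma is the core of the argument. Its first part reduces an arbitrary profile of coefficients and scores to three numbers. Its second part bounds these by the rate function of a Gram matrix.

\begin{lemma}[Reduction to three vectors]\label{l:key}
(i) Let $b,v\in\R^k$ with $b_j\ne0$ and $b_jv_j\ge0$ for all $j$. Put $B=\|b\|_2$, $d_1=b'v/B$ and $d_2^2=\|v\|_2^2-d_1^2$. Then
\[
\sum_{j=1}^kh(|b_j|,|v_j|)^2\le h(B,d_1)^2+d_2^2 .
\]
(ii) Let $G=(G_{ij})_{0\le i,j\le2}$ be a Gram matrix with $G_{00}=1$ and $G_{11}>0$. Let $B\ge0$ and $d_i=G_{0i}-BG_{1i}$, and suppose that $d_1\ge0$. Then
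\[
h(B,d_1)^2+d_2^2\le\min\{\cI(G),\ 2I(G_{11})+2+G_{22}\}.
\]
\end{lemma}

\subsection{Score and Gram-Matrix Concentration}

The supports that matter have size of order $\omega^{-2}\asymp T/\log K$. At this scale sample and population eigenvalues differ by constant factors. We first record rough bounds.

\begin{lemma}[Rough bounds]\label{l:rough}
Under Assumptions \ref{a:dgp}--\ref{a:sparse} there is $C_1\ge1$, depending only on $(C_0,\nu)$, with the following property. For each fixed $\bar M$, wpa1, $\|T^{-1}X'u\|_\infty\le C_1\omega$ and
\[
e^{-C_1(1+M)}\le\|Xw\|_T^2\le C_1(1+M)
\]
for all unit vectors $w$ with $M:=\omega^2\|w\|_0\le\bar M$.
\end{lemma}

Let $\Pi$ be the orthogonal projection onto the complement of the column span of $X_S$. Set $\tilde u:=\Pi u$ and $Z:=\Pi X_{S^c}$.

\begin{lemma}[Sharp bound]\label{l:sharp}
Let Assumptions \ref{a:dgp}--\ref{a:white} hold and fix $\bar M,\eps>0$. Wpa1, for all $J\subseteq S^c$ with $\omega^2|J|\le\bar M$ and all orthonormal $w_1,w_2$ supported in $J$,
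\[
\cI(G)\le\omega^2|J|+\eps,\qquad G:=T^{-1}(\tilde u,Zw_1,Zw_2)'(\tilde u,Zw_1,Zw_2).
\]
\end{lemma}

The converse also needs a restricted curvature bound in which a fixed set of coordinates is left free.

\begin{lemma}[Local curvature]\label{l:local}
Let Assumptions \ref{a:dgp}--\ref{a:sparse} hold, and let $\zeta\sim N(0,I_T)$ be independent of the data. Let $N\subseteq S^c$ be deterministic with $|N^c|=o(T)$. Take $C_2\ge2C_1$, or any $C_2>1$ under Assumption \ref{a:white}. For each $\eps>0$ there is $C_\eps$ such that, wpa1,
\[
\tfrac12\|t_1u+t_2\zeta-X\Delta\|_T^2\ge\tfrac12\tau^2+\tfrac12\Delta'\Sigma_x\Delta-\eps\|\Delta\|_2^2-(C_2\tau+C_\eps\|\Delta\|_2)\,\omega\|\Delta_N\|_1-o(1)
\]
for all $\|\Delta\|_2\le1$ and $\tau:=(t_1^2+t_2^2)^{1/2}\le1$. The probability bound and the $o(1)$ term depend on $N$ only through its size.
\end{lemma}

\subsection{Error Bounds above the Curve}

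Suppose a stationary point selects $k$ irrelevant variables. Each contributes at least $H^2\omega^2$ to the sum in Lemma \ref{l:key}(i). Lemmas \ref{l:key}(ii) and \ref{l:sharp} bound that sum by $k\omega^2+o(1)$. If $H>1$, this forces $k\omega^2\to0$.

Call a radius $R$ \emph{admissible} if it is finite, or if $R=\infty$ and $\liminf_{z\to\infty}z\phi'_-(z)>0$.

\begin{theorem}[No spurious stationary points]\label{thm:above}
Let Assumptions \ref{a:dgp}--\ref{a:pen} hold with $H>1$, and let $R$ be admissible. Then
\[
\sup_{b\in\cS_R}\big\{\|b-\beta\|_2^2+\omega^2\|b\|_0\big\}\overset p\to0 .
\]
If also $a^2>\limsup(\log K)/\ell$, there is $C$ such that, wpa1, every $b\in\cS_R$ satisfies
\begin{equation}\label{eq:rates}
\|b\|_0\le Cs,\qquad \|b-\beta\|_2^2+\|X(b-\beta)\|_T^2\le C\,\frac{s\log K}T .
\end{equation}
\end{theorem}

The extra condition says that the cutoff $a\omega$ exceeds the universal threshold $(2\log K/T)^{1/2}$ by some fixed factor, however close to one.

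\subsection{Spurious Minima below the Curve}

A \emph{trap of height $\eps$} is a closed Euclidean ball on whose boundary $Q$ exceeds its value at the center by at least $\eps$. Every trap contains a local minimizer in its interior. We say that $Q$ is \emph{rugged} if there are constants $c,\delta,R>0$ such that, for all large $T$ and with probability at least $1-e^{-cT}$, the set
\[
\{b:\ c\le\|b-\beta\|_2\le R\}
\]
contains at least $e^{cT}$ disjoint traps of radius $\delta$ and height $c$.

Our traps are centered at vectors that add the same coefficient $z_0\omega$ on about $M/\omega^2$ irrelevant series. The normalized sum of these series has sample variance close to $\gamma$ and sample correlation close to $\rho$ with $u$. There are about $e^{TM/2}$ groups of this size, and each has these properties with probability at least about $e^{-TD/2}$, for the constant $D$ below. The next result shows that $M>D$ is enough.

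\begin{proposition}[Construction of traps]\label{p:trap}
Let Assumptions \ref{a:dgp}, \ref{a:sparse} and \ref{a:pen} hold, and consider either of two cases.
\begin{itemize}
\item[(W)] Assumption \ref{a:white} holds and $a>1$. Put $\kappa=1$ and $D=I(\gamma)-\log(1-\rho^2)$.
\item[(G)] $a\ge2C_1/\kappa_0$. Put $\kappa=\kappa_0$ and $D=2(1+\kappa_1)/\kappa_0+I\{\gamma(1-\rho^2)/\kappa_0\}$.
\end{itemize}
Suppose that $z_0,r_0>0$, $\psi_0\ge0$, $0<\gamma_0<\gamma<\kappa$, $\kappa'<\kappa$ and $0<\rho<1$ satisfy
\begin{equation}\label{eq:tangent}
\phi(z_0+x)-\phi(z_0)-\psi_0x\ge
\begin{cases}-\gamma_0x^2/2,&|x|\le r_0,\\ -\kappa'x^2/2,&|x|>r_0,\end{cases}
\end{equation}
and
\begin{equation}\label{eq:entropy}
M:=\frac{\rho^2\gamma}{(\gamma z_0+\psi_0)^2}>D .
\end{equation}
Then $Q$ is rugged.
\end{proposition}

\begin{theorem}[Exponentially many spurious minima]\label{thm:below}
Under Assumptions \ref{a:dgp}--\ref{a:pen}, if $H<1<a$, then $Q$ is rugged.
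\end{theorem}

The condition $a>1$ holds for every cutoff above the universal threshold. It also guarantees a consistent local minimizer (Appendix \ref{app:details}). Good solutions therefore exist on both sides of $H=1$, and the transition concerns the appearance of bad ones. By Lemma \ref{l:curve}, $H<1$ means that $\phi'_-(z)<\psi_*(z)$ for at least one $z$.

\begin{corollary}[Particular rules]\label{c:rules}
Let Assumptions \ref{a:dgp}--\ref{a:pen} hold with $a>1$.
\begin{itemize}
\item[(i)] For BAR, $H=a$, and Theorem \ref{thm:above} applies with $R=\infty$.
\item[(ii)] If $\phi(z)=o(\log\log z)$, then $H=0$ and $Q$ is rugged. This covers SCAD, MCP and hard thresholding.
\item[(iii)] For every $c\in(1,a]$, the concave penalty with $\phi'(z)=\max\{a-z,\,c\,\psi_*(z/c)\}$ has $H\ge c$.
\end{itemize}
\end{corollary}

Part (iii) and Theorem \ref{thm:below} identify the least biased rule with no spurious stationary points of bounded norm, up to a dilation arbitrarily close to one. Part (i) shows that BAR needs no inflation of its cutoff, and its bias exceeds the minimum only by a factor of order $\log z$.

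\begin{remark}[Side constraints]
When $K>T$, penalties with a flat tail have obvious bad stationary points that interpolate the data. Their norm diverges. The minima of Theorem \ref{thm:below} have bounded Euclidean norm, with a bound that depends on $\phi$. By \eqref{eq:basic} and the boundedness of $Q$ at the centers, their $\ell_1$ norm is $O\{(T/\log K)^{1/2}\}$. This is the order of the radius allowed by Loh and Wainwright (2015), so that order cannot be increased for SCAD or MCP.
\end{remark}

\subsection{General Dependence}

We now drop Assumption \ref{a:white}. Multiplying the tuning level by $\Lambda$ replaces $\phi$ by $\phi_\Lambda(z):=\Lambda^2\phi(z/\Lambda)$ and multiplies both $a$ and $H$ by $\Lambda$. Error bounds in the literature typically ask for a sufficiently large tuning constant. The next theorem says exactly which concave penalties admit such a bound for all stationary points.

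\begin{theorem}[The iterated logarithm is critical]\label{thm:general}
Let Assumptions \ref{a:dgp}, \ref{a:sparse} and \ref{a:pen} hold, with $\phi$ concave on $[0,\infty)$. There is $\Lambda_0$ such that, for each fixed $\Lambda\ge\Lambda_0$, the criterion with penalty $\phi_\Lambda$ behaves as follows.
\begin{itemize}
\item[(i)] If $\liminf_{z\to\infty}\phi'(z)\,z\log z>0$, then for each admissible $R$, wpa1, every $b\in\cS_R$ satisfies \eqref{eq:rates}.
\item[(ii)] If $\liminf_{z\to\infty}\phi'(z)\,z\log z=0$, then $Q$ is rugged.
\end{itemize}
\end{theorem}

\section{Conclusion}

A thresholding rule must retain some bias if all its stationary points are to be trusted. With white-noise candidates the required amount is \eqref{eq:curve}, and its order is the same in every well-conditioned Gaussian VAR(1). This explains why bounds for all fixed points are available for BAR and cannot hold for SCAD, MCP or hard thresholding without a side constraint. We have not determined the exact curve for correlated or persistent candidates, nor the behavior at $H=1$. When $\liminf z\phi'_-(z)=0$, our positive results do not cover stationary points of diverging norm. Whether a given initializer leads into a trap is a separate question.

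\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt\parsep=1pt}
\item Achlioptas, D. and Coja-Oghlan, A. (2008). Algorithmic barriers from phase transitions. \emph{Proc.\ 49th FOCS}.
\item Antoniadis, A. (2007). Wavelet methods in statistics: some recent developments and their applications. \emph{Statist.\ Surveys} 1.
\item Basu, S. and Michailidis, G. (2015). Regularized estimation in sparse high-dimensional time series models. \emph{Ann.\ Statist.} 43.
\item Blanchard, J., Cartis, C. and Tanner, J. (2011). Compressed sensing: how sharp is the restricted isometry property? \emph{SIAM Review} 53.
\item Cubadda, G., Margaritella, L. and Prifti, O. (2026). Broken adaptive ridge in high-dimensional vector autoregressions. arXiv:2611.18227.
\item Dai, L., Chen, K., Sun, Z., Liu, Z. and Li, G. (2018). Broken adaptive ridge regression and its asymptotic properties. \emph{J.\ Multivariate Anal.} 168.
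\item Davidson, K. and Szarek, S. (2001). Local operator theory, random matrices and Banach spaces. \emph{Handbook of the Geometry of Banach Spaces}, vol.\ 1.
\item Dembo, A. and Zeitouni, O. (1998). \emph{Large Deviations Techniques and Applications}, 2nd ed. Springer.
\item Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. \emph{J.\ Amer.\ Statist.\ Assoc.} 96.
\item Fan, J., Xue, L. and Zou, H. (2014). Strong oracle optimality of folded concave penalized estimation. \emph{Ann.\ Statist.} 42.
\item Frieze, A. (1990). On the independence number of random graphs. \emph{Discrete Math.} 81.
\item Gamarnik, D. and Zadik, I. (2022). Sparse high-dimensional linear regression. Estimating squared error and a phase transition. \emph{Ann.\ Statist.} 50.
\item Kawaguchi, E., Shen, J., Suchard, M. and Li, G. (2021). Scalable algorithms for large competing risks data. \emph{J.\ Comput.\ Graph.\ Statist.} 30.
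\item Loh, P.-L. and Wainwright, M. (2015). Regularized $M$-estimators with nonconvexity: statistical and algorithmic theory for local optima. \emph{J.\ Mach.\ Learn.\ Res.} 16.
\item Maurey, B. (1991). Some deviation inequalities. \emph{Geom.\ Funct.\ Anal.} 1.
\item McRae, A. and Zhang, R. (2026). Sharp recovery and landscape guarantees for the nonconvex matrix LASSO. arXiv:2604.19381.
\item She, Y. (2009). Thresholding-based iterative selection procedures for model selection and shrinkage. \emph{Electron.\ J.\ Stat.} 3.
\item Tibshirani, R. (1996). Regression shrinkage and selection via the lasso. \emph{J.\ R.\ Stat.\ Soc.\ B} 58.
\item Venkataramanan, R. and Tatikonda, S. (2017). The rate-distortion function and excess-distortion exponent of sparse regression codes with optimal encoding. \emph{IEEE Trans.\ Inform.\ Theory} 63.
\item Wang, Z., Liu, H. and Zhang, T. (2014). Optimal computational and statistical rates of convergence for sparse nonconvex learning problems. \emph{Ann.\ Statist.} 42.
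\item Zhang, C.-H. (2010). Nearly unbiased variable selection under minimax concave penalty. \emph{Ann.\ Statist.} 38.
\item Zhang, C.-H. and Zhang, T. (2012). A general theory of concave regularization for high-dimensional sparse estimation problems. \emph{Statist.\ Sci.} 27.
\item Zhang, Y., Wainwright, M. and Jordan, M. (2017). Optimal prediction for sparse linear models? Lower bounds for coordinate-separable $M$-estimators. \emph{Electron.\ J.\ Stat.} 11.
\end{list}}

\appendix
\numberwithin{equation}{section}

\section{Additional Technical Details}\label{app:details}

In this appendix Assumptions \ref{a:dgp}--\ref{a:pen} hold with $a>1$.

\paragraph{Standardization.} Scaling the columns in the sample replaces $\phi(b_j/\omega)$ by $\phi(\|X_j\|_Tb_j/\omega)$. Call the resulting criterion $\tilde Q$. The norms $\|X_j\|_T$ are $1+o_p(1)$ uniformly on $S^c$, and bounded wpa1 on $S$. The proof of Theorem \ref{thm:above} uses stationarity only through $b_jv_j\ge0$, $\|v\|_\infty=O(\omega)$, and lower bounds on $h(|b_j|,|v_j|)$, $|b_j|+|v_j|$ and $b_jv_j$ for $j\notin S$. These change by factors $1+o(1)$. By \eqref{eq:basic}, $a\omega\|b\|_1\le Q(b)+\|b\|_2^2/2$, so $|\tilde Q-Q|\le o(1)(1+Q)$ on bounded sets. Thus Theorem \ref{thm:above} holds for $\tilde Q$, and wpa1 the traps of Theorem \ref{thm:below} are traps of $\tilde Q$.

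\paragraph{Fixed points in a trap.} The function $\tilde Q$ is convex in each coordinate. Coordinate descent started at the center of a trap therefore never crosses its boundary. Among the minimizers of $\tilde Q$ over a trap, choose one of largest norm. If the minimizers along coordinate $j$ form an interval, $\tilde Q$ is constant on it, so the interval lies inside the trap and $b_j$ is its endpoint of largest modulus. Each trap thus contains an exact fixed point of the thresholding rule, with ties resolved away from zero as in CMP.

\paragraph{A consistent local minimizer.} Apply Lemma \ref{l:local} with $N=S^c$, $(t_1,t_2)=(1,0)$ and $1<C_2<a$. Since $\phi\ge0$, \eqref{eq:basic} gives $\phi(z)\ge\kappa'(a|z|-z^2/2)$ for $C_2/a<\kappa'<1$. The penalty on $S$ changes by $o(1)$ on bounded sets. Hence $Q(\beta+\Delta)-Q(\beta)\ge c\|\Delta\|_2^2-o(1)$ in a fixed neighborhood of zero, wpa1.

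\section{Proofs}

Put $\gamma_\pm(\theta):=\alpha(\theta)e^{\pm\theta}$. Then $\gamma_-=2\theta/(e^{2\theta}-1)$ decreases from $1$ to $0$, and $\gamma_+=2\theta/(1-e^{-2\theta})\ge\max(1,2\theta)$. Since $\gamma_+-\gamma_-=2\theta=\log(\gamma_+/\gamma_-)$,
\begin{equation}\label{eq:conj}
I(\gamma_+)=I(\gamma_-).
\end{equation}
For fixed $M>0$ and $k=(M+o(1))/\omega^2$ we have
\begin{equation}\label{eq:count}
k\log\ell=o(T),\qquad \binom Kk\le(eK/k)^k=e^{T(M+o(1))/2}.
\end{equation}

\begin{proof}[Proof of Lemma \ref{l:curve}]
(i) Monotonicity and homogeneity are clear. As an infimum of linear functions, $h$ is concave and upper semicontinuous. Continuity on the axes follows from $h(z,0)=0$ and $\psi\le h(z,\psi)\le z+\psi$. Letting $z\downarrow0$ gives $H\le a$. Finally, $\alpha z+e^\theta\psi\ge c$ is the same as $\psi\ge ce^{-\theta}(1-\alpha z/c)$.

(ii) The function $\psi_*$ is a supremum of affine functions with slopes $-\gamma_-\in[-1,0)$. It is positive because $\alpha(\theta)\to0$. With $x=e^{-\theta}$, the maximand is $x-z\gamma_+x^2\le1/(4z\gamma_+)$. It is positive only if $e^\theta>z$, in which case $\gamma_+\ge2\log z$. This gives the upper bound. The choice $x=1/(4z\log z)$ attains it asymptotically.
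\end{proof}

\begin{proof}[Proof of Lemma \ref{l:key}]
(i) We first show that $g(x):=h(1,x)^2-x^2$ is concave on $[0,\infty)$. Fix $x_0>0$ and let $\theta_0$ attain the infimum defining $h(1,x_0)$. If $\theta_0=0$, then $1+2x$ majorizes $g$ and touches it at $x_0$. If $\theta_0>0$, put $c=e^{\theta_0}/h(1,x_0)$ and
\[
\theta(x)=\theta_0-c(x-x_0),\qquad f(x)=\alpha(\theta(x))+xe^{\theta(x)} .
\]
Near $x_0$ we have $f\ge h(1,\cdot)$, with equality at $x_0$. Direct differentiation gives
\[
\alpha''-\alpha=2(\theta-\sinh\theta\cosh\theta)/\sinh^3\theta<0 .
\]
Together with $\alpha'(\theta_0)+x_0e^{\theta_0}=0$, this yields, at $x_0$,
\[
f'=e^{\theta_0},\qquad f''=c^2(\alpha''+x_0e^{\theta_0})-2ce^{\theta_0}\le c^2f-2ce^{\theta_0}.
\]
Hence $(f^2)''/2=f'^2+ff''\le(e^{\theta_0}-cf)^2=0$. In both cases $g$ has a smooth local majorant that touches it at $x_0$ and has nonpositive second derivative there.

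If $g$ were not concave, then $g(x)-l(x)-\eps x^2$ would have an interior local minimum for some affine $l$ and some $\eps>0$. The majorant at that point would have second derivative at least $2\eps$, a contradiction. Jensen's inequality with weights $b_j^2/B^2$ now gives
\[
\sum_jh(|b_j|,|v_j|)^2-\|v\|_2^2=\sum_jb_j^2\,g(v_j/b_j)\le B^2g(d_1/B)=h(B,d_1)^2-d_1^2 .
\]

(ii) Write $\gamma=G_{11}$ and $\rho=G_{01}/\sqrt\gamma$, so that $\gamma B+d_1=\rho\sqrt\gamma$ and $0\le\rho\le1$. Let $\hat\gamma\ge1$ solve $I(\hat\gamma)=I(\gamma)$. If $\gamma\ge1$, then $h(B,d_1)\le B+d_1\le\rho\sqrt{\hat\gamma}$. If $\gamma=\gamma_-(\theta)<1$, then by \eqref{eq:conj}
\[
h(B,d_1)\le e^\theta(\gamma B+d_1)=\rho\sqrt{\gamma_+(\theta)}=\rho\sqrt{\hat\gamma}.
\]
Let $\xi_0,\xi_1,\xi_2$ have Gram matrix $G$. Split $\xi_2=\xi_\parallel+\xi_\perp$ along and orthogonally to the span of $\xi_0,\xi_1$. We have $d_2=\xi_\parallel'(\xi_0-B\xi_1)$ and $\|\xi_0-B\xi_1\|_2^2=1-\gamma B^2-2Bd_1\le1$. Therefore
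\[
h(B,d_1)^2+d_2^2\le\hat\gamma\rho^2+\|\xi_\parallel\|_2^2 .
\]
The second bound follows from $x\le2I(x)+2$. For the first we may assume $\det G=\gamma(1-\rho^2)\|\xi_\perp\|_2^2>0$. Then
\begin{align*}
\cI(G)&=I(\hat\gamma)-\log(1-\rho^2)+\|\xi_\parallel\|_2^2+I(\|\xi_\perp\|_2^2)\\
&=\hat\gamma\rho^2+\|\xi_\parallel\|_2^2+I\{\hat\gamma(1-\rho^2)\}+I(\|\xi_\perp\|_2^2),
\end{align*}
and $I\ge0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:rough}]
For a fixed unit vector $w$, \eqref{eq:spec} gives $\kappa_0\chi\le\|Xw\|_T^2\le\kappa_1\chi$, where $T\chi$ is chi-squared with $T$ degrees of freedom. Chernoff's bound is $\PP\{I(\chi)\ge x\}\le2e^{-Tx/2}$. Fix a positive integer $M'\le\bar M+1$ and put $k=\lfloor M'/\omega^2\rfloor$. On each support of size $k$, take a $(1/\ell)$-net of the unit sphere with at most $(3\ell)^k$ points. By \eqref{eq:count}, wpa1, $I(\chi)\le M'+1$ at all net points, so that $e^{-M'-2}\le\chi\le2M'+4$. The upper bound passes to the sphere with a factor $(1-1/\ell)^{-2}$. The lower bound then passes with an error $O(1/\ell)$. Take $M'=\lceil M\rceil$.

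In particular $\max_j\|X_j\|_T^2\le C$ wpa1. Because $u_{1,t}$ is standard normal given the past, $\exp(tX_j'u-t^2\|X_j\|_2^2/2)$ has mean one for every real $t$. Thus
\[
\PP\{|X_j'u|\ge Tx,\ \|X_j\|_T^2\le C\}\le2e^{-Tx^2/(2C)}.
\]
A union bound and $\log K\le\ell\nu/(\nu-1)$ finish the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:sharp}]
Condition on the series in $S$. In an orthonormal basis of the range of $\Pi$, the matrix $Z$ has $T-s$ rows and iid standard normal entries. Lemma \ref{l:rough} gives $\|u-\tilde u\|_T\le C\omega\sqrt s$ wpa1, so $\|\tilde u\|_T\overset p\to1$. By rotation invariance we may replace $\tilde u$ by an independent standard normal vector and normalize by $T-s$. This multiplies the entries of all the matrices $G$ by factors $1+o_p(1)$.

For fixed $w_1,w_2$, $G$ is then the second-moment matrix of $T-s$ iid $N(0,I_3)$ vectors. Cram\'er's theorem, with rate function $\cI/2$, gives $\PP\{\cI(G)\ge x\}\le e^{-T(x-o(1))/2}$ for fixed $x$ (Dembo and Zeitouni, 1998, Corollary 6.1.6). Let $M\le\bar M+\eps$ be a positive multiple of $\eps/3$ and $k=\lfloor M/\omega^2\rfloor$. The orthonormal pairs on a support of size $k$ have a $(1/\ell)$-net of at most $(5\ell)^{2k}$ such pairs. By \eqref{eq:count}, wpa1, $\cI(G)\le M+\eps/3$ on all these nets.

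Moving to a net point changes $G$ by $O(1/\ell)$, by Lemma \ref{l:rough}. The set $\{\cI\le\bar M+2\eps\}$ is a compact set of positive definite matrices, and $\cI$ is uniformly continuous near it. So the net and the rescaling together cost at most $\eps/3$ wpa1.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:local}]
Expand the square. First, $\|t_1u+t_2\zeta\|_T^2=\tau^2+o_p(1)$ uniformly.

For the cross term put $g_j=T^{-1}(X_j'u,X_j'\zeta)$. Since $\E\|g_j\|_2^2\le2\kappa_1/T$, we have $\sum_{j\notin N}\|g_j\|_2^2=o_p(1)$. We claim that
\[
\sum_{j\in N}(\|g_j\|_2-C_2\omega)_+^2=o_p(1).
\]
If $C_2\ge2C_1$, the sum vanishes wpa1, since the score bound of Lemma \ref{l:rough} applies to $\zeta$ as well. Under Assumption \ref{a:white}, condition on $(u,\zeta)$. Wpa1, each $g_j$ with $j\in N$ is centered Gaussian with covariance at most $C_2^2I_2/T$. For $n\sim N(0,I_2)$,
\[
\E(\|n\|_2-\sqrt{2\ell})_+^2=\int_0^\infty2xe^{-(\sqrt{2\ell}+x)^2/2}dx\le e^{-\ell}/\ell .
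\]
As $Ke^{-\ell}=T$, the conditional mean of the sum is at most $C_2^2/\ell$, which proves the claim. By Cauchy--Schwarz, the cross term is at most $C_2\tau\omega\|\Delta_N\|_1+o_p(1)$.

For the quadratic term fix $\eps'\in(0,1)$. For a unit vector $x$, \eqref{eq:spec} and Bernstein's inequality give $\PP\{|\|Xx\|_T^2-x'\Sigma_xx|>t\}\le2e^{-ct^2T}$ for $t\le1$. Let $k=\lceil c'/\omega^2\rceil$ with $c'=c'(\eps')$ small. A union bound over $1/4$-nets with $\binom Kk9^{k+|N^c|}$ points in total shows that, wpa1,
\[
\big|\|Xx\|_T-\|\Sigma_x^{1/2}x\|_2\big|\le\eps'\|x\|_2\quad\text{whenever }\|x_N\|_0\le k .
\]
Split $\Delta_N$ into blocks of $k$ entries in decreasing order of magnitude, and join the first block to $\Delta_{N^c}$. The Euclidean norms of the other blocks sum to at most $\|\Delta_N\|_1/\sqrt k$. Hence
\[
\|X\Delta\|_T\ge\|\Sigma_x^{1/2}\Delta\|_2-\eps'\|\Delta\|_2-C\|\Delta_N\|_1/\sqrt k .
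\]
Use $(x-x')_+^2\ge x^2-2xx'$ for $x,x'\ge0$, and take $\eps'\le\eps/\sqrt{\kappa_1}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:above} and Theorem \ref{thm:general}(i)]
We treat two cases together. Case (W) is the setting of Theorem \ref{thm:above}. In case (G), Assumption \ref{a:white} is dropped and $H$ exceeds a large constant depending only on $C_1$; in particular $H^2>10C_1$.

Theorem \ref{thm:general}(i) reduces to case (G). Indeed, a concave $\phi$ satisfying Assumption \ref{a:pen} is differentiable on $(0,\infty)$, and the hypothesis makes $\phi'$ positive and nonincreasing. For $c\le1$, Lemma \ref{l:curve} bounds $c\,\psi_*(z/c)$ by $c$ everywhere and by $c^2/(8z\log z)$ for $z>1$. So $H(\phi)\ge c$ for small $c$, and $H(\phi_\Lambda)=\Lambda H(\phi)$ can be made as large as needed.

We work on events of probability tending to one on which the lemmas hold with deterministic $o(1)$ terms. For $b\in\cS_R$ put $r=y-Xb$ and $F=\{j\notin S:b_j\ne0\}$. Stationarity gives $\|v\|_\infty\le L\omega$ and $b_jv_j\ge0$.

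\emph{Step 1: a crude support bound.} Since $X(b-\beta)=u-r$ and $|\beta'v|\le L\omega\sqrt s=o(1)$,
\[
\|r\|_T^2+b'v=T^{-1}r'u+\beta'v\le\|r\|_T\|u\|_T+o(1).
\]
Hence $\|r\|_T\le1+o(1)$ and $b'v\le1/4+o(1)$. For fixed $\eta>0$, only $O(\omega^{-2})$ coordinates have $|b_j|\ge\eta\omega$. This is clear if $R<\infty$. If $R=\infty$, admissibility and $\phi'_-(z)\ge H\psi_*(z/H)$ give $\inf_{z\ge\eta}z\phi'_-(z)>0$, so each such coordinate adds at least $c\omega^2$ to $b'v$.

The remaining coordinates of $F$ have $|v_j|\ge(a-\eta)\omega$, by \eqref{eq:basic}. If a set $J$ of $k=\lceil M'/\omega^2\rceil$ of them exists, then
\begin{equation}\label{eq:small}
(a-\eta)\sqrt{M'}\le\|v_J\|_2\le(1+o(1))\|X_J\|_{\rm op}/\sqrt T .
\end{equation}
In case (G), take $\eta=a/2$ and $M'=1$. Since $a^2\ge H^2>10C_1$, this contradicts Lemma \ref{l:rough}. In case (W), use $\PP\{\|X_J\|_{\rm op}\ge\sqrt T+\sqrt k+t\}\le e^{-t^2/2}$ (Davidson and Szarek, 2001). With \eqref{eq:count}, it bounds the right side of \eqref{eq:small} by $1+\sqrt{M'}+o(1)$ for all $J\subseteq S^c$ of size $k$, wpa1. Taking $\eta=(a-1)/2$ and $M'=4/\eta^2$ gives a contradiction. Thus $\omega^2|F|$ is bounded uniformly over $\cS_R$.

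\emph{Step 2: removing $S$.} By Lemma \ref{l:rough}, $\|r-\Pi r\|_T\le C\|v_S\|_2\le C\omega\sqrt s$. Since $\Pi r=\tilde u-Z_Fb_F$,
\begin{equation}\label{eq:reduced}
\|v_F-T^{-1}Z_F'(\tilde u-Z_Fb_F)\|_2\le C\omega\sqrt s .
\end{equation}
Multiplying $X_S(b_S-\beta_S)=u-r-X_Fb_F$ by $T^{-1}X_S'$ gives
\begin{equation}\label{eq:onS}
\|b_S-\beta_S\|_2\le C(\omega\sqrt s+B),\qquad B:=\|b_F\|_2 .
\end{equation}
It remains to bound $|F|$ and $B$. We may assume $F\ne\emptyset$.

\emph{Step 3: the global bound.} Let $w_1=b_F/B$, and write $v_F=d_1w_1+d_2w_2$ with $w_2$ a unit vector orthogonal to $w_1$. If $d_2=0$, choose any such $w_2$ supported in $F$ and one more index of $S^c$. Let $G$ be as in Lemma \ref{l:sharp}. By \eqref{eq:reduced},
\[
0\le d_1=G_{01}-BG_{11}+o(1),\qquad |d_2|\le|G_{02}-BG_{12}|+o(1).
\]
We have $G_{11}=\min_x\|X_Fw_1+X_Sx\|_T^2$. So Lemma \ref{l:rough} shows that $G$ is bounded and $G_{11}$ is bounded away from zero. It follows that $B$ is bounded.

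Take any sequence of samples in our events and of points $b\in\cS_R$. Pass to a subsequence along which $\omega^2|F|\to M$ and $G,B,d_1,d_2$ converge, and keep the same letters for the limits. Then $G_{00}=1$. Each $j\in F$ has $h(|b_j|,|v_j|)\ge H\omega$, so Lemma \ref{l:key} yields
\[
H^2M\le\min\{\cI(G),\ 2I(G_{11})+2+G_{22}\}.
\]
In case (W), Lemma \ref{l:sharp} gives $\cI(G)\le M$. As $H>1$, we get $M=0$ and $G=I_3$. Then $d_1=-B$ forces $B=0$. With \eqref{eq:onS}, this proves the first claim of Theorem \ref{thm:above}. In case (G), Lemma \ref{l:rough} bounds both $I(G_{11})$ and $G_{22}$ by $C_1(1+M)$. So $H^2M\le5C_1(1+M)$ and $M\le5C_1/(H^2-5C_1)<1$. In both cases $\omega^2|F\cup S|\le1$ for large $T$, uniformly over $\cS_R$.

\emph{Step 4: the rate.} Put $g=T^{-1}Z'\tilde u$ and $x=\|b_F+v_F\|_2$. Since $b_j$ and $v_j$ have the same sign, \eqref{eq:basic} gives $x\ge\max(B,a\omega|F|^{1/2})$.

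In case (W), the entries of $g$ are conditionally $N(0,\|\tilde u\|_T^2/T)$. The condition on $a$ therefore gives $\|g\|_\infty\le(1-\eps)a\omega$ wpa1, for some $\eps>0$. Hadamard's inequality gives $I(G_{11})\le\cI(G)$ for every Gram matrix, so Lemma \ref{l:sharp} and Step 3 imply $\|T^{-1}Z_F'Z_F-I_{|F|}\|_{\rm op}=o(1)$. By \eqref{eq:reduced},
\[
x\le(1-\eps+o(1))\,x+C\omega\sqrt s .
\]
In case (G), \eqref{eq:reduced} and Lemma \ref{l:rough} give
\[
\|v_F+T^{-1}Z_F'Z_Fb_F\|_2\le x_0:=C_1\omega|F|^{1/2}+C\omega\sqrt s .
\]
Taking the inner product with $b_F$ gives $B\le e^{2C_1}x_0$, and then $\|v_F\|_2\le x_0+2C_1B$. So $x\le C_3x_0$ with $C_3$ depending only on $C_1$. If $H\ge2C_1C_3$, then $x\le x/2+C\omega\sqrt s$.

In both cases $x\le C\omega\sqrt s$. Together with \eqref{eq:onS} and Lemma \ref{l:rough}, this gives \eqref{eq:rates}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:trap}]
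Let $m=\lceil M/\omega^2\rceil=o(T)$ and $B_0=z_0\sqrt M$. For $V\subseteq S^c$ of size $m$ put
\[
w=\mathbf 1_V/\sqrt m,\qquad b^V=\beta+z_0\omega\mathbf 1_V=\beta+(B_0+o(1))w .
\]
All estimates below are uniform in $V$.

\emph{Step 1: planting.} We may write $X_{S^c}=X^\circ+\sqrt\kappa\,W$, where $W$ has iid standard normal entries and is independent of the Gaussian array $(X^\circ,X_S,u)$. In case (W) take $X^\circ=0$. In case (G) use \eqref{eq:spec}, noting that $X_S$ and $u$ are functions of the series in $S$.

Define a law $\PP_V$ by changing only the conditional distribution of $Ww$, from $N(0,I_T)$ to $N(\mu_V,\varsigma I_T)$, where
\[
\mu_V=(\rho\sqrt\gamma\,u-X^\circ w)/\sqrt\kappa,\qquad \varsigma=\gamma(1-\rho^2)/\kappa .
\]
Under $\PP_V$ the design can be represented as
\[
X=X^\dagger(I_K-ww')+\xi w',\qquad \xi=\sqrt\gamma\,\big(\rho u+\sqrt{1-\rho^2}\,\zeta\big),
\]
where $(X^\dagger,u)$ follows the original model and $\zeta\sim N(0,I_T)$ is independent of it. Since $\|u\|_T\overset p\to1$ and $\|X^\circ w\|_T^2\le\kappa_1+o_p(1)$, in both cases
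\begin{equation}\label{eq:cost}
\|\mu_V\|_T^2+I(\varsigma)\le D+o_p(1).
\end{equation}

\emph{Step 2: a barrier under $\PP_V$.} Put $\tau(B)^2=1-2B\rho\sqrt\gamma+B^2\gamma$. By \eqref{eq:entropy}, $\rho\sqrt\gamma=\gamma B_0+\psi_0\sqrt M$. Hence $\tau(B_0)<1$ and
\[
\tfrac12\tau(B_0+t)^2-\tfrac12\tau(B_0)^2=-\psi_0\sqrt M\,t+\tfrac12\gamma t^2 .
\]
Increase $\kappa'$ if necessary, so that $\kappa\tau(B_0)<\kappa'<\kappa$. Let $2\eta=\min(\gamma-\gamma_0,\kappa-\kappa',\kappa_0)$.

Take $\|\Delta\|_2=\delta$ with $\delta$ small, and set $t=w'\Delta$ and $N=(S\cup V)^c$. The residual at $b^V+\Delta$ is $u-(B_0+t+o(1))\xi-X^\dagger(\Delta-tw)$. In both cases $x'\Sigma_xx\ge\kappa\|x_{S^c}\|_2^2+\kappa_0\|x_S\|_2^2$ for all $x$. Apply Lemma \ref{l:local} with $C_2=\kappa a$ and $\eps=\eta/4$. For small $\delta$, the coefficient of $\omega\|\Delta_N\|_1$ there is at most $\kappa'a$. So, wpa1, the loss increases by at least
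\begin{multline*}
-\psi_0\sqrt M\,t-\frac{\kappa-\gamma}2t^2+\frac\kappa2\big(\|\Delta_V\|_2^2+\|\Delta_N\|_2^2\big)+\frac{\kappa_0}2\|\Delta_S\|_2^2\\
-\kappa'a\omega\|\Delta_N\|_1-\frac{\eta\delta^2}4-o(1).
\end{multline*}
Split $\Delta_V=\Delta^{(1)}+\Delta^{(2)}$, where $\Delta^{(2)}$ collects the entries exceeding $r_0\omega$ in modulus. Use \eqref{eq:tangent} on $V$, the bound $\phi(z)\ge\kappa'(a|z|-z^2/2)$ on $N$, and the Lipschitz property on $S$. The penalty increases by at least
\[
\psi_0\sqrt M\,t-\frac{\gamma_0}2\|\Delta^{(1)}\|_2^2-\frac{\kappa'}2\big(\|\Delta^{(2)}\|_2^2+\|\Delta_N\|_2^2\big)+\kappa'a\omega\|\Delta_N\|_1-o(1).
\]
Moreover $|w'\Delta^{(2)}|\le\delta^2/(r_0\omega\sqrt m)$, so $t^2\le\|\Delta^{(1)}\|_2^2+C\delta^3$. Adding the two bounds,
\[
Q(b^V+\Delta)-Q(b^V)\ge\tfrac34\eta\delta^2-C\delta^3-o(1).
\]
Fix a small $\delta<B_0/3$. Let $\cE_V$ be the event that $\|y-Xb^V\|_T\le1$ and the ball of radius $\delta$ about $b^V$ is a trap of height $\eta\delta^2/2$. We have shown that $\PP_V(\cE_V)\to1$.

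\emph{Step 3: back to the original law.} Fix $D<D'<M$ and $D'/M<q<1$. A \emph{family} consists of $m$ disjoint groups in $S^c$, each of size $n_1=\lceil e^{q\ell}\rceil$. Fix a family, and let $V$ range over the $n_1^m$ sets with one index in each group.

Let $\cL_V=d\PP_V/d\PP$. For $J\subseteq V$ let $\cL_{V,J}=\E(\cL_V\mid X^\circ,X_S,u,W_J)$, so that $\cL_{V,\emptyset}=1$. If $|J|=xm>0$, put $\varsigma_x=1-x+x\varsigma$. Under $\PP_V$,
\[
W\mathbf 1_J/\sqrt{|J|}=\sqrt x\,\mu_V+\sqrt{\varsigma_x}\,n,
\]
where $n$ is standard normal given $(X^\circ,X_S,u)$. The variable $\cL_{V,J}$ is the likelihood ratio of this vector, so
\[
2\log\cL_{V,J}=T\{x\|\mu_V\|_T^2+I(\varsigma_x)\}+(\varsigma_x-1)(\|n\|_2^2-T)+2\sqrt{x\varsigma_x}\,\mu_V'n .
\]
By convexity, $I(\varsigma_x)\le xI(\varsigma)$. When $\|\mu_V\|_T^2\le D'$, the last two terms exceed $\eps T$ with conditional probability at most $Ce^{-c_\eps T}$, for each $\eps>0$. There are only $2^m=e^{o(T)}$ sets $J$. By \eqref{eq:cost}, there is a sequence $\eps_T\to0$ such that the event
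\[
\cE_V':=\cE_V\cap\big\{\log\cL_{V,J}\le TD'|J|/(2m)+\eps_TT\ \text{ for all }J\subseteq V\big\}
\]
has $\PP_V(\cE_V')\to1$.

Let $Y=n_1^{-m}\sum_V\cL_V\mathbf 1(\cE_V')$, so that $\E Y\to1$. Take two sets $V,V'$ and let $J=V\cap V'$. Given $(X^\circ,X_S,u,W_J)$, the ratios $\cL_V$ and $\cL_{V'}$ are independent under $\PP$. Keeping only the constraint on $\cL_{V,J}$, and using $\E\cL_{V',J}=1$,
\[
\E\{\cL_V\mathbf 1(\cE_V')\cL_{V'}\}\le\exp\{TD'|J|/(2m)+\eps_TT\}.
\]
The fraction of pairs with $|J|=k$ is at most $\binom mkn_1^{-k}$. Also $TD'/(2m)\le\ell D'/M\le\log n_1$. Therefore $\E Y^2\le2^me^{\eps_TT}$. For $\cE:=\bigcup_V\cE_V$ we obtain
\[
\PP(\cE)\ge\PP(Y>0)\ge(\E Y)^2/\E Y^2\ge e^{-o(T)} .
\]

\emph{Step 4: concentration.} By \eqref{eq:spec}, $(X,u)$ is the image of a standard Gaussian vector under a linear map of bounded norm. In the space of that vector, $\PP\{\operatorname{dist}(\cdot,\cE)\ge t\}\le e^{-t^2/4}/\PP(\cE)$ (Maurey, 1991). Fix a small $\eps>0$. Except with probability $e^{-\eps^2T/4+o(T)}$, the sample lies within distance $\eps\sqrt T$ of a sample in some $\cE_V$. Call the criterion of the latter $Q^*$.

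On the ball about $b^V$, the two values of $\|u-X(b-\beta)\|_T$ differ by at most $C\eps$, and the penalties agree. Hence $|Q-Q^*|\le C\eps(1+Q^*)$ there. Since $Q^*(b^V)\le1/2+M\phi(z_0)+o(1)$, the ball is a trap of height $\eta\delta^2/4$ for $Q$ once $\eps$ is small enough. Each family thus supplies a trap, except with probability $e^{-\eps^2T/5}$.

\emph{Step 5: counting.} Let $n_2=\lfloor e^{(1-q)\ell}\rfloor$. Since $mn_1n_2\le2mK/T=o(K)$, we can arrange disjoint groups of size $n_1$ from $S^c$ in an $m\times n_2$ array. Choosing one group in each row gives $n_2^m$ families. Each shares more than $m/2$ groups with at most $2^mn_2^{m/2}$ families. Greedy selection therefore gives at least $(\sqrt{n_2}/2)^m\ge e^{c'T}$ families that pairwise share at most $m/2$ groups.

Keep $\lceil e^{cT}\rceil$ of them, with $c<\min(c',\eps^2/20)$. By Step 4, all of them supply a trap with probability at least $1-e^{-cT}$. The centers are at distance $B_0+o(1)$ from $\beta$ and at least $B_0$ from one another. As $\delta<B_0/3$, the traps are disjoint and bounded away from $\beta$.
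\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:below}]
Since $H<1$, there are $z_1>0$ and $\theta$ with $\alpha(\theta)z_1+e^\theta\phi'_-(z_1)<1$. By \eqref{eq:basic} and $a>1$, we have $\theta>0$. Put $\gamma_0=\gamma_-(\theta)<1$ and choose $c_0$ with
\[
\gamma_0z_1+\phi'_-(z_1)<c_0<e^{-\theta}.
\]
The function $f(z)=\phi(z)+\gamma_0z^2/2-c_0z$ has a negative left derivative at $z_1$ and tends to infinity. It therefore has a local minimizer $z_0>0$. With $\psi_0=c_0-\gamma_0z_0$, this is the first line of \eqref{eq:tangent} for some $r_0$. That line forces $0\le\psi_0\le L$.

The function $x\mapsto\phi(z_0+x)-\phi(z_0)-\psi_0x+x^2/2$ is convex, vanishes at zero, and is at least $(1-\gamma_0)x^2/2$ for $|x|\le r_0$. So it is at least $(1-\gamma_0)r_0|x|/2$ for $|x|\ge r_0$. It is also at least $x^2/4$ for $|x|\ge8L$. It is thus bounded below by a positive multiple of $x^2$, which gives the second line of \eqref{eq:tangent} with some $\kappa'<1$.

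Let $\rho^2=1-1/\gamma_+(\theta)$. By \eqref{eq:conj},
\[
\frac{\rho^2\gamma_0}{c_0^2}>\rho^2\gamma_+=\gamma_+-1=I(\gamma_+)+\log\gamma_+=I(\gamma_0)-\log(1-\rho^2).
\]
By continuity, \eqref{eq:entropy} holds for $\gamma$ slightly above $\gamma_0$. Apply Proposition \ref{p:trap} in case (W).
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:rules}]
(i) Use \eqref{eq:bar}. For $z\ge a/2$ we have $\alpha z+e^\theta a^2/(4z)\ge a\sqrt{\gamma_+}\ge a$. For $z\le a/2$ we have $\alpha z+e^\theta(a-z)\ge(\alpha+e^\theta)z+a-2z\ge a$, because $\alpha+e^\theta\ge2\sqrt{\gamma_+}\ge2$. So $H=a$, and $z\phi'(z)\to a^2/4$.

(ii) If $H>0$, integrating the bound in Lemma \ref{l:curve} gives $\liminf\phi(z)/\log\log z\ge H^2/8$. So $H=0$, and Theorem \ref{thm:below} applies.

(iii) By Lemma \ref{l:curve}(ii), this $\phi'$ is positive, nonincreasing and $1$-Lipschitz, with $\phi'(0+)=a$. So Assumption \ref{a:pen} holds, and Lemma \ref{l:curve}(i) gives $H\ge c$.
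\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}(ii)]
Take $\Lambda_0=2C_1/(\kappa_0a)$ and rename $\phi_\Lambda$ as $\phi$. The hypothesis on the lower limit is unchanged, and we are in case (G). For large $z_1$ put
\[
\gamma_0=\max\{\phi'(z_1)/z_1,\ z_1^{-3}\},\qquad c_0=3\gamma_0z_1 .
\]
Along a sequence $z_1\to\infty$ we have $\gamma_0z_1^2\log z_1\to0$. Let $z_0$ minimize $f(z)=\phi(z)+\gamma_0z^2/2-c_0z$ over $[z_1,\infty)$. Concavity gives $f'(z)\le\gamma_0(z-2z_1)$ there. So $z_0\ge2z_1$, and $\psi_0:=c_0-\gamma_0z_0=\phi'(z_0)$ lies in $[0,L]$.

The first line of \eqref{eq:tangent} holds with $r_0=z_1$. For $|x|>z_1$ its left side is at least $-2L|x|\ge-2Lx^2/z_1$, so the second line holds with $\kappa'=\kappa_0/2$ once $z_1$ is large. Take $\gamma=2\gamma_0$ and $\rho^2=1/2$. Then $\gamma z_0+\psi_0\le2c_0$, and for large $z_1$ we have $\gamma<\kappa_0$ and
\[
M\ge\frac1{36\gamma_0z_1^2},\qquad D\le C+\log(1/\gamma_0)\le C+3\log z_1 .
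\]
Hence $M>D$ for some fixed $z_1$ far along the sequence, and Proposition \ref{p:trap} applies.
\end{proof}

\end{document}
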